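# Identifiability of Mixed Ordinal and Exponential Family Causal DAGs under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal DAGs with ordinal and exponential-family nodes in which every predictor contains a hidden additive term, and the joint law of these terms is unknown. If the hidden terms are bounded, the observational distribution determines the presence and direction of every edge with an endpoint in an exponential family of unbounded support. The cumulative links may be unknown and the exponential-family predictors nonlinear. If the hidden terms are nonsingular Gaussian, or belong to a nonparametric class containing these laws, the same edges and their weights are determined in linear networks of Poisson, negative binomial, gamma and ordered-logit nodes. This remains true under unknown dispersion and under sample selection with retention probability bounded away from zero. In gamma networks, the whole model is determined with no assumption on the law of the hidden terms. All results hold at every parameter value, without instruments, interventions, faithfulness or a known skeleton. Ordinal nodes need three categories in the bounded case and four in the Gaussian-type case, and converses show that both thresholds are sharp.

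## 1 Introduction

Observational records in epidemiology, economics and genomics mix counts, durations, continuous measurements and ratings. A causal directed acyclic graph (DAG) on such variables describes how they respond to interventions (Pearl, 2009). Conditional independence determines this graph at best up to Markov equivalence (Spirtes et al., 2000), so recovering it in full requires assumptions on the mechanisms.

Mishra and Mitra (2026) showed that the usual regression models for mixed data supply such assumptions. In their linear parametric model (LPM), each node follows its own family of distributions, indexed by a linear combination of its parents. They proved that an edge between an ordered-logit node and an exponential-family node can be oriented at every parameter value when each takes at least three values. Their theorem takes the skeleton as given, treats only edges between the two kinds of nodes, and excludes hidden confounders and selection.

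The exclusion of confounders is the hardest of these assumptions to defend. Unmeasured characteristics of a patient or a district usually affect many recorded variables at once. They are commonly modeled by adding correlated random effects to the predictors. Such effects can create association between any two nodes and overdispersion at any node, which removes the features on which existing proofs rest. The known remedy for these models is to find an instrumental variable for every node (Wang et al., 2024).

We show that the graph can be identified without instruments. Our contributions are as follows.

1. **Bounded confounders.** Every edge with an exponential-family endpoint is identifiable under any number of hidden variables with bounded total effect (Theorem 4). The bound and the cumulative links are unknown, and the exponential-family predictors may be nonlinear.
2. **Gaussian-type confounders and selection.** For count, gamma and ordered-logit nodes, the same edges and their weights are identifiable under a nonparametric class of unbounded confounders (Theorem 5). Dispersions may be unknown, and selection may depend on all observed and hidden variables.
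3. **Unrestricted confounders.** A gamma network is identifiable whatever the law of its confounders. Given a causal order, so is a network of negative binomial and gamma nodes, and Poisson nodes may be added under one exponential moment condition (Theorem 6).
4. **Limits and estimation.** We prove converses for the numbers of categories, the unbounded supports and the tail conditions (Theorem 3). For bounded confounders, we give a consistent estimator and show that weak edges can require exponentially many samples.

### 1.1 Notation

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,d\}$, with variables $X=(X_1,\dots,X_d)$. The nodes are partitioned into ordinal nodes $\mathcal V_{\rm ord}$ and exponential-family nodes $\mathcal V_{\exp}$. In linear models, $w_{ji}$ is the weight of $j\to i$, and $w_i$ is the $i$th column of $W=(w_{ji})$. The matrix $W^\circ$ is obtained by setting to zero the entries that join two ordinal nodes.

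Densities refer to products of counting and Lebesgue measures, and a *typical* value is one outside a null set. We write $z_\pm=\max(\pm z,0)$ and $\sigma(z)=1/(1+e^{-z})$. The relation $A\asymp B$ means $cB\le A\le CB$ for positive constants $c,C$. Primes mark the objects of a second model.

### 1.2 Related Works

One line of work derives identifiability from the conditional families when there are no confounders. Park and Raskutti (2015) used overdispersion in Poisson DAGs, and Ni and Mallick (2022) proved generic identifiability for pairs of ordinal variables. Bodik and Chavez-Demoulin (2023) allowed nonlinear parameter maps in general exponential families. Mishra et al. (2026) and Mishra and Mitra (2026) treated ordinal–exponential edges, and Deng et al. (2026) studied estimation of generalized linear DAGs.

A second line admits confounders in models with continuous additive noise. It includes linear non-Gaussian models (Hoyer et al., 2008; Tramontano et al., 2024) and nonlinear models with correlated Gaussian errors and sublinear mechanisms (Li et al., 2024). Ni (2026) surveys this literature.

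Closest to our setting is Wang et al. (2024), whose generalized linear DAGs contain the same additive hidden terms as ours. Their identifiability result requires a valid instrument for every node and a local faithfulness condition, and their estimator takes the hidden terms to be jointly Gaussian. Zhang and Li (2026) identify a confounded latent DAG from count data by using interventions.

Several ideas used below have earlier sources. Reading parameters from tails is known as identification at infinity (Chamberlain, 1986), and Gnecco et al. (2021) used tails for causal discovery with hidden variables. Bounded hidden terms are familiar from sensitivity analysis (Rosenbaum, 2002). Invariance of supports appears in representation learning (Wang and Jordan, 2024), and removal of common sinks in Peters et al. (2014). Abbring and van den Berg (2003) identified treatment effects without instruments in a different duration model, using covariates and the timing of events.

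To our knowledge, no earlier result identifies mixed generalized linear DAGs from a single observational distribution when every pair of nodes may be confounded. Section 2 defines the model. Section 3 gives the bivariate results, the converses and the multivariate theorems. Section 4 discusses estimation, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Confounded Causal DAGs

**Definition 1 (Confounded model).** A confounded model consists of a DAG, a family of densities $p_i(\cdot\mid z)$, $z\in\mathbb R$, at each node, a measurable function $f_i$ of the parents of each node, and a law $\mu$ on $\mathbb R^d$. A hidden vector $U\sim\mu$ is drawn first. The nodes are then drawn in topological order as
$$X_i\sim p_i(\cdot\mid Z_i),\qquad Z_i=f_i(X)+U_i .$$
The observed density is therefore
$$p(x)=\int\prod_{i\in\mathcal V}p_i\big(x_i\mid f_i(x)+u_i\big)\,\mu(du).\tag{1}$$
The model is a **confounded LPM** if $f_i(x)=w_i^{\mathsf T}x$ for all $i$.

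We count $j\to i$ as an edge only if $f_i$ is not almost everywhere equal to a function of the other coordinates. Each $U_i$ collects an intercept and the effects of any number of hidden causes. We assume no independence, sparsity or rank condition on $U$. Unlike Mishra and Mitra (2026), we give root nodes the same form as all other nodes.

### 2.2 Node Families

#### 2.2.1 Ordinal Nodes

An ordinal node takes values in $\{1,\dots,s\}$ and satisfies
$$\Pr(X_i\le y\mid Z_i=z)=F_i(\gamma_{i,y}-z),\qquad \gamma_{i,1}<\dots<\gamma_{i,s-1}.$$
The link $F_i$ is any continuous, strictly increasing distribution function, and $s$ may vary between nodes. The ordered logit has $F_i=\sigma$.

#### 2.2.2 Exponential-Family Nodes

An exponential-family node has support $\mathbb N_0$, $(0,\infty)$ or $\mathbb R$, and density
$$p_i(x\mid z)=H_i(x)\exp\big(\eta_i(z)T_i(x)-a_i(\eta_i(z))\big).$$
Here $H_i>0$, and $\eta_i$ is a continuous, strictly increasing map into the interior of the natural parameter space. For counts, $T_i(x)=x$. For continuous nodes, $T_i$ is continuous and strictly increasing, with $T_i(x)\to\infty$ and $\log T_i(x)=o(x)$ as $x\to\infty$. Up to the sign of $z$, this covers all families tabulated by Mishra and Mitra (2026) except the binomial.

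We call a node **log-linear** if it is Poisson with mean $e^z$, negative binomial with size $r$ and mean $re^z$, or gamma with shape $\alpha$ and scale $e^z$. The term *gamma node* refers to this last family, which includes the exponential. Put $\phi_m(x)=x(x-1)\cdots(x-m+1)$ for counts and $\phi_m(x)=x^m$ for gamma nodes. Then $\phi_m\ge0$, and for constants $c_m>0$,
$$\mathbb E[\phi_m(X_i)\mid Z_i=z]=c_me^{mz},\qquad m=1,2,\dots\tag{2}$$

### 2.3 Confounders

We call $U$ *bounded* if $\mu$ has compact support. The next class describes the usual unbounded random effects.

**Definition 2 (Gaussian type).** The vector $U$ is of Gaussian type if

- **(G1)** $\mathbb Ee^{c\|U\|}<\infty$ for every $c>0$; and
- **(G2)** for each $i\in\mathcal V_{\exp}$ there is a $K$ such that $\mathbb E\big[\exp(\varepsilon e^{U_i});\ \max_{j\ne i}|U_j|\le K\big]=\infty$ for every $\varepsilon>0$.

Condition (G2) says that $e^{U_i}$ is heavy-tailed even when the other coordinates stay bounded. Every nonsingular Gaussian vector is of Gaussian type. So is the sum of any vector satisfying (G1) and an independent nonsingular Gaussian vector, however small its covariance.

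## 3 Identifiability

### 3.1 Identifiability in the Bivariate Case

For an exponential family and a law $\rho$ on $\mathbb R$, write $p_\rho=\int p(\cdot\mid z)\rho(dz)$. We need two elementary facts about these mixtures. The second is classical (Teicher, 1961).

**Lemma 1.** *Let $\rho$ have compact support with maximum $b$.*

1. *As $x\to\infty$, $\ \log\big(p_\rho(x)/H(x)\big)/T(x)\to\eta(b)$.*
2. *If $\tilde\rho$ is any law on $\mathbb R$ with $p_{\tilde\rho}=p_\rho$ almost everywhere, then $\tilde\rho=\rho$.*

*For log-linear families, part 2 holds without compactness.*

*Proof.* See Appendix A.1.

Conditioning on earlier nodes reweights the law of $U$ but does not change its support. The following definition records what this implies for observed variables.

**Definition 3 (Ceiling and index).** An exponential-family variable $Y$ has **ceiling** $g$ given a vector $R$ if, for some $B>0$ and typical $r$, its conditional density is $p_{\rho_r}$ with
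$$g(r)\in\operatorname{supp}\rho_r\subseteq[g(r)-B,\ g(r)].$$
An ordinal variable $X$ with link $F$ has **index** $v$ given $R$ if, for some $B>0$ and typical $r$,
$$F(-v^{\mathsf T}r-B)\le\Pr(X\le j\mid R=r)\le F(-v^{\mathsf T}r+B),\qquad 1\le j<s.\tag{3}$$

**Theorem 1.** *Let $(X,Y)$ have a positive density, and let the exponential-family variable $Y$ have ceiling $g$ given $X$.*

- *(a) If $X$ is an exponential-family variable with ceiling $f$ given $Y$, and $g$ is essentially bounded, then **$f$ and $g$ are constant** almost everywhere.*
- *(b) If $X$ is ordinal with $s\ge3$ and has an index given $Y$, then **$g$ is not strictly monotone**.*

*Proof.* See Appendix A.2.

Suppose that $X\to Y$ and $Y\to X$ generate the same law under bounded confounding. In the first model, the ceiling of $Y$ is $f_Y$ plus a constant. In the second, $Y$ is a root, so Lemma 1 forces $f_Y$ to be bounded. Theorem 1 then rules out every nonconstant effect of an exponential-family cause and every strictly monotone effect of an ordinal one.

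The next result needs no bound on the confounders.

**Theorem 2.** *Let $X$ and $V$ be random variables such that the conditional law of $X$ given $V$ is a mixture of a fixed log-linear family. If the family is Poisson, assume that $\mathbb Ee^{\varepsilon|V|}<\infty$ for some $\varepsilon>0$. Then **there is no $\delta\neq0$ for which the conditional law of $X$ given $V-\delta X$ is almost surely a mixture of that family**.*

*Proof.* See Appendix A.3.

Any predictor $wX+V$ can be rewritten as $(w+\delta)X+(V-\delta X)$, which is the usual reason a confounded effect is not identified. Theorem 2 shows that the rewritten hidden term is incompatible with the mechanism of the cause.

### 3.2 Analysis of Non-Identifiability

Two categories do not suffice in Theorem 1(b). If a binary $X$ causes a Poisson $Y$ without confounding, then $X$ given $Y$ is logistic (Mishra and Mitra, 2026, Theorem 3). The marginal of $Y$ is a two-point Poisson mixture, so the reverse model has bounded confounders. Confounding creates three further obstructions.

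**Theorem 3.** *The following hold for confounded LPMs on two nodes $X,Y$.*

- *(a) Let each node be ordered logit, or binomial with success probability $\sigma(z)$. Then **some law is generated by $X\to Y$, by $Y\to X$ and by the empty graph**, each with bounded confounders.*
- *(b) Let $X$ be ordered logit with three categories and let $Y$ be Poisson. Then **some law is generated by every weight $w_{XY}\in[-1,1]$**, including zero, each with confounders of Gaussian type.*
- *(c) Let both nodes be Poisson, and fix $c>0$. Then **some law is generated by both $X\to Y$ and $Y\to X$**, with confounders satisfying*
$$\mathbb E\exp\big(c|U_i|\log(1+|U_i|)\big)<\infty\quad\text{for all }i.\tag{4}$$

*Proof.* See Appendix A.4.

Part (a) explains why exponential-family nodes must have unbounded support, and why we make no claim about edges between ordinal nodes. Such edges may still be present in the graph. Part (c) shows that (G1) alone is not enough.

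### 3.3 Multivariate Identifiability

The usual reduction to two nodes uses conditional independences of the observed law, and (1) need have none. We instead take a sink of one model and prove that it can be removed from both.

**Theorem 4 (Bounded confounders).** *Consider two confounded models with bounded confounders and the same exponential families. Their DAGs, cumulative links and cutpoints may differ. Assume that, in both models:*

- *every ordinal node has at least three categories and a linear predictor;*
- *for $i\in\mathcal V_{\exp}$, the function $f_i$ is constant or strictly monotone in each ordinal argument whenever the other arguments are fixed.*

*If the models generate the same law, then **their DAGs have the same directed edges, except possibly between pairs of ordinal nodes**. More precisely:*

1. *For $i\in\mathcal V_{\exp}$, the difference $f_i-f_i'$ is constant almost everywhere.*
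2. *For $k\in\mathcal V_{\rm ord}$, let $v_k$ be $w_k$ with its ordinal entries set to zero. Then $v_k'=c_kv_k$ for some $c_k>0$, and $v_k'=v_k$ if $F_k'=F_k$.*
3. *If there are no ordinal nodes, then $\mu=\mu'$ once the constants in part 1 are absorbed into $U'$.*

*Proof.* See Appendix A.5.

Every LPM satisfies the monotonicity condition, so $W^\circ$ is identifiable in LPMs with known links. Without ordinal nodes, the predictors are arbitrary measurable functions and the whole structural model is determined. Intervention distributions are then determined for almost every intervention value.

For the next theorem, a model is *under selection* if each unit is retained with an unknown probability $\pi(X,U)$ that is bounded away from zero, and only retained units are observed.

**Theorem 5 (Gaussian-type confounders and selection).** *Consider two confounded LPMs with confounders of Gaussian type, each possibly under selection. Let every exponential-family node be log-linear, and let every ordinal node be ordered logit with at least four categories. Cutpoints, sizes and shapes may differ between the models, and a count node may be Poisson in one and negative binomial in the other. If the observed laws agree, then **$W^\circ=W'^\circ$**.*

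*Proof.* See Appendix A.6.

Theorem 5 removes causal sufficiency, the known skeleton and the absence of selection together. In particular, a Poisson DAG with nonsingular Gaussian confounders is identifiable without the instruments of Wang et al. (2024). The proof uses the fact that two interior categories of an ordered logit have a bounded probability ratio at every value of the predictor. This requires four categories, and Theorem 3(b) shows that three are not enough.

**Theorem 6 (Unrestricted confounders).** *Consider two confounded LPMs with only log-linear nodes, the same families and the same observed law. If some node is Poisson, assume that $\mathbb Ee^{\varepsilon\|U\|}<\infty$ in the first model for some $\varepsilon>0$. Then **$W=W'$ and $\mu=\mu'$** under any one of the following conditions.*

- *(a) The two DAGs have a common topological order.*
- *(b) Every non-root node of the first DAG is a gamma node.*
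- *(c) Both $U$ and $U'$ satisfy (4) for every $c>0$.*

*Proof.* See Appendix A.7.

When all nodes are gamma, part (b) imposes nothing on $\mu$ or $\mu'$. The observed law then determines the graph, the weights and every intervention distribution. Part (c) covers all sub-Gaussian confounders, including singular Gaussian factor models. By Theorem 3(c), its condition cannot be weakened to any single value of $c$.

## 4 Estimation and Discussion

Theorem 4 yields a consistent estimator that does not need to know the bound on $U$. Consider LPMs as in that theorem, with known families and links. For an integer $B\ge1$, let $\Theta_B$ be the set of models whose weights and cutpoints lie in $[-B,B]$, whose cutpoint gaps are at least $1/B$, and whose confounders lie in $[-B,B]^d$.

Given $n$ independent observations, say that a model *fits* if its joint distribution function is uniformly within $n^{-1/3}$ of the empirical one. Take the smallest $B$ for which some member of $\Theta_B$ fits. Among these members, choose one whose matrix $\hat W_n^\circ$ has the fewest nonzero entries. If no model fits, return zero.

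**Proposition 1.** *Almost surely, $\hat W_n^\circ\to W^\circ$, and the two matrices have the same support for all large $n$.*

**Proposition 2.** *Consider two unit-variance Gaussian nodes with mean $z$, and let $0<w\le1/2$. There are a model with an edge of weight $w$ and a model with no edge, both with confounders in $[-1,1]^2$, such that every test between them with total error probability at most $1/2$ needs $n\ge e^{1/(6w)}/16$.*

*Proofs.* See Appendix A.8.

Identification under confounding thus has a statistical cost, as is typical of identification at infinity. The estimator above is not computationally efficient, and we report no numerical experiments. The results also depend on the hidden terms entering the predictors additively and on the node families being correct in their tails.

## 5 Conclusions

Hidden confounding, even between all pairs of nodes, does not prevent identification of edges with an exponential-family endpoint. We proved this at every parameter value for bounded confounders and, in log-linear and ordered-logit networks, for Gaussian-type confounders with selection. Gamma networks need no condition on the confounder law. Two questions remain open: whether Theorem 6(c) extends to graphs with ordinal nodes, and which estimation rates are attainable in each setting.

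## Appendix A. Proofs

### A.1 Proof of Lemma 1

The function $a\circ\eta$ is bounded on the support of $\rho$. Hence, when $T(x)\ge0$ and $\varepsilon>0$,
$$c\,\rho([b-\varepsilon,b])\,e^{\eta(b-\varepsilon)T(x)}\le p_\rho(x)/H(x)\le Ce^{\eta(b)T(x)}.$$
Let $x\to\infty$ and then $\varepsilon\to0$ to obtain part 1.

For part 2, put $\kappa(d\theta)=e^{-a(\theta)}(\rho\circ\eta^{-1})(d\theta)$, and define $\tilde\kappa$ likewise. Their Laplace transforms agree at $T(x)$ for typical $x$. For counts, the images of $\kappa$ and $\tilde\kappa$ under $\theta\mapsto e^\theta$ have the same moments. One image has compact support, so they are equal. For continuous nodes, the transforms are finite and equal on a dense subset of an open interval. By convexity and continuity, they agree on the interval, so again $\kappa=\tilde\kappa$. Since $\eta$ is injective, $\rho=\tilde\rho$.

Finally, a Poisson mixture determines the law of its intensity through its generating function. A negative binomial variable is Poisson with intensity $e^Z\Gamma$, and a gamma variable equals $e^Z\Gamma$, where $\Gamma$ is an independent gamma variable of known shape. The characteristic function of $\log\Gamma$ has no zeros, so the law of $Z$ is determined in all three cases. ∎

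### A.2 Proof of Theorem 1

**(a)** Let $\rho_x$ and $\kappa_y$ be the mixing laws of $Y$ given $x$ and of $X$ given $y$. Almost everywhere,
$$p_X(x)\,p_{\rho_x}(y)=p_Y(y)\,p_{\kappa_y}(x).$$
Fix typical $y$ and $\tilde y$. By Fubini's theorem, for almost every $x$,
$$\frac{p_{\kappa_y}(x)}{p_{\kappa_{\tilde y}}(x)}=\frac{p_Y(\tilde y)}{p_Y(y)}\cdot\frac{p_{\rho_x}(y)}{p_{\rho_x}(\tilde y)}.$$
Since $g$ is bounded, the $\rho_x$ are carried by one compact set. The right side therefore lies between positive constants that do not depend on $x$. Letting $x\to\infty$ and applying Lemma 1 gives $f(y)=f(\tilde y)$. So $f$ is constant, and in particular bounded. Exchanging $X$ and $Y$ shows that $g$ is constant.

**(b)** Reversing the categories preserves (3), with $F(t)$ replaced by $1-F(-t)$ and $v$ by $-v$. We may therefore suppose, for a contradiction, that $g$ is strictly increasing. Put $Q_j(y)=\Pr(X\le j\mid Y=y)$. By Bayes' rule and Lemma 1, as $y\to\infty$,
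$$-\frac{\log Q_j(y)}{T(y)}\to c_j:=\eta(g(s))-\eta(g(j)).$$
Since $s\ge3$, we have $c_1>c_2>0$. In particular $Q_1(y)\to0$, so $v>0$.

Let $L=2B/v$, and choose typical points $y_n$ with $L\le y_{n+1}-y_n\le L+1$. By (3),
$$Q_2(y_{n+1})\le F(-vy_{n+1}+B)\le F(-vy_n-B)\le Q_1(y_n).$$
Hence $\liminf T(y_{n+1})/T(y_n)\ge c_1/c_2>1$. Thus $T(y_n)$ grows geometrically while $y_n=O(n)$, which contradicts $\log T(y)=o(y)$. ∎

### A.3 Proof of Theorem 2

Suppose that $X$ is also a mixture given $V'=V-\delta X$. Replacing $(V,\delta)$ by $(-V,-\delta)$ if necessary, assume $\delta>0$. Each mixture defines a joint law of the conditioning variable and the mixed parameter. Primes refer to the second mixture.

**Poisson case.** Let $\Lambda>0$ be the mixed intensity. For complex $s$ with $0<\operatorname{Re}s<\varepsilon$, put
$$g(s,\zeta)=\mathbb E\big[e^{sV}e^{\Lambda(\zeta-1)}\big].$$
As a function of $\zeta$, this is bounded and holomorphic on $\operatorname{Re}\zeta<1$, and it tends to zero as $\zeta\to-\infty$. Since $V'\le V$, the same holds for the corresponding function $g'$. For $|\zeta|<1$, we have $g(s,\zeta)=\mathbb E[e^{sV}\zeta^X]$. Hence, near $\zeta=0$,
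$$g(s,\zeta)=g'(s,e^{s\delta}\zeta).$$

Take $\operatorname{Im}s=\pi/\delta$, so that $e^{s\delta}=-c$ with $c>0$. The right side is then bounded and holomorphic on $\operatorname{Re}\zeta>-1/c$. The two half-planes cover $\mathbb C$ and meet in a strip, so the two sides define one bounded entire function. By Liouville's theorem it is constant, and its limit at $-\infty$ makes it zero.

Thus the holomorphic function $s\mapsto g(s,0)$ vanishes on a segment inside its strip of definition, and therefore everywhere in the strip. But it is positive for real $s$, a contradiction.

**Negative binomial case.** The mass function is $H(x)(1-q)^rq^x$ with $q\in(0,1)$. Let $Q$ be the mixed value of $q$. For real $t$, define the finite complex measure $\nu_t(dq)=\mathbb E[e^{\mathrm itV}(1-Q)^r;\,Q\in dq]$. Computing $\mathbb E[e^{\mathrm itV};X=x]$ in two ways gives
$$\int q^x\,\nu_t(dq)=\int(e^{\mathrm it\delta}q)^x\,\nu'_t(dq),\qquad x\in\mathbb N_0.$$

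Polynomials are dense in $C(K)$ whenever $K\subset\mathbb C$ is compact with empty interior and connected complement (Rudin, 1987, Theorem 20.5). Apply this to $K=[0,1]\cup e^{\mathrm it\delta}[0,1]$, where $0<t\delta<\pi$. It follows that $\nu_t$ equals the rotation of $\nu_t'$. These measures are carried by disjoint sets, so $\nu_t=0$. Letting $t\to0$ gives $\mathbb E(1-Q)^r=0$, a contradiction.

**Gamma case.** Let $\beta>0$ be the mixed rate, and put $A_t(x)=\mathbb E[e^{\mathrm itV}\beta^\alpha e^{-\beta x}]$. This function is holomorphic on $\operatorname{Re}x>0$ and bounded on $\operatorname{Re}x\ge1$. As before, $A_t(x)=e^{\mathrm it\delta x}A_t'(x)$ for almost every $x>0$, and hence on the whole half-plane. For $t>0$ this gives $|A_t(1+\mathrm i\xi)|\le Ce^{-t\delta\xi}$. Together with boundedness, it implies
$$\int_{\mathbb R}\frac{\log|A_t(1+\mathrm i\xi)|}{1+\xi^2}\,d\xi=-\infty.$$
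This integral is finite for every nonzero bounded holomorphic function on the half-plane that is continuous up to its boundary (Koosis, 1988, Chapter III). So $A_t\equiv0$. Letting $t\to0$ gives $A_0(1)=0$, a contradiction. ∎

### A.4 Proof of Theorem 3

**(a)** In either family, the functions $z\mapsto p(x\mid z)$ are linearly independent. For the binomial, they are the Bernstein polynomials in $\sigma(z)$. For the ordered logit, their span contains the constant function and the $s-1$ functions $\sigma(\gamma_j-z)$, which have distinct poles. Each node therefore has a grid of values $z_l$ for which $(p(x\mid z_l))_{x,l}$ is square and invertible.

Let $U$ range over the product of the two grids. For either orientation and any weight $w$, equation (1) is a linear map from the masses of $\mu$ to the probability table. It preserves total mass and is continuous in $w$. At $w=0$ it is a Kronecker product of invertible matrices. Take the table generated at $w=0$ by uniform masses. For small $w$, its preimage under either orientation exists, is positive and has total mass one.

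**(b)** Let $\varphi$ be the standard normal density. Give $(X,V)$ a joint density proportional to $h_x(v)$, where
$$h_1=h_3=\varphi,\qquad h_2(v)=\varphi(v)e^{-|v|-1/2}.$$
Given $(X,V)$, let $Y$ be Poisson with mean $e^V$. Fix $|w|\le1$, and put $R=V-w(X-2)$ and $U_Y=R-2w$, so that $V=wX+U_Y$. The vector $q=\Pr(X=\cdot\mid R=r)$ is proportional to $(\varphi(r-w),h_2(r),\varphi(r+w))$. Hence
$$\tfrac13e^{-2|r|-1/2}\le q_2\le\min(q_1,q_3).$$

It remains to write $q$ as a mixture of ordered logits. Use the cutpoints $\pm\log2$, for which $z=0$ gives the uniform law $\mathbf u$. Write $q=q_2\mathbf u+(1-q_2)\tilde q$. Then $\tilde q$ is a probability vector whose smallest entry is $\tilde q_2\ge2q_2/3$.

At $z=\pm\tau$ with $\tau\ge0$, the middle category has probability $3/(5+4\cosh\tau)$. The less likely outer category has probability $1/(1+2e^\tau)$, which is no larger. Choose $\tau$ so that the middle probability equals $\tilde q_2$. Both outer entries of $\tilde q$ are then at least $1/(1+2e^\tau)$, so $\tilde q$ is a mixture of the laws at $\tau$ and $-\tau$.

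Given $R$, draw $U_X\in\{0,\tau,-\tau\}$ with the resulting probabilities. This reproduces the law of $(X,R)$, and hence that of $(X,Y)$. Since $R$ has Gaussian tails and $\tau\le C(1+|R|)$, (G1) holds. Since $\Pr(U_X=0,R\in dr)\ge c\,h_2(r)\,dr$, (G2) holds.

**(c)** Take the auto-Poisson law of Besag (1974), $p(x,y)\propto e^{wxy}/(x!\,y!)$, with $-1/c<w<0$. Each variable is conditionally Poisson, with log-mean equal to $w$ times the other. So the model $X\to Y$ with weight $w$ generates $p$ if $U_Y=0$ and $U_X$ has the law of $wY$. By symmetry, so does a model $Y\to X$. Finally, $\Pr(Y=n)\le C/n!$ and $c|w|<1$, which gives (4). ∎

### A.5 Proof of Theorem 4

For $i\in\mathcal V_{\exp}$, move a constant from $U_i$ to $f_i$ so that $0\in\operatorname{supp}U_i\subseteq[-B,0]$. Do this in both models, with a common $B$. Both observed densities are positive, so almost sure statements hold almost everywhere.

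**Relaxed models.** We use induction on $d$ in a larger class. A *relaxed model* has an ordering of the nodes and a bounded hidden vector $U$, normalized as above. Given $U$ and the earlier nodes:

- an exponential-family node $i$ has density $p_i(\cdot\mid f_i(X)+U_i)$, where $f_i$ satisfies the monotonicity condition;
- an ordinal node $k$ follows a mixture of $p_k(\cdot\mid v_k^{\mathsf T}X+b)$ over $b\in[-B,B]$, where $v_k$ is supported on earlier exponential-family nodes and the mixing law may depend on $U$ and all earlier nodes.

The given models are relaxed models for large $B$, because ordinal parents make bounded contributions. We refer to $f_i(x)$ and $v_k^{\mathsf T}x$ as the predictors. Three facts will be used.

**(F1)** Each conditional density lies between positive constants that depend only on the value of its node and of its predictor. This follows from continuity and positivity in $z$.

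**(F2)** Given its predecessors, node $i$ has ceiling $f_i$ or index $v_i$. Moreover, if $i\in\mathcal V_{\exp}$ and $f_i(x)=f_i(\tilde x)$, the conditional densities of $X_i$ at $x$ and $\tilde x$ have a ratio bounded above and away from zero. Indeed, by (F1), the conditional law of $U$ given the predecessors has a density with respect to $\mu$ that is bounded above and away from zero.

**(F3)** If a ceiling or a linear index does not involve some conditioning variable, it remains a ceiling or index when that variable is dropped. Indeed, averaging preserves (3), and it preserves both the containing interval and the maximum of the supports.

When a predictor is almost everywhere independent of a coordinate, we freeze that coordinate at a typical value. This changes neither the model's law nor the monotonicity condition.

Let $t$ be last in the second ordering. Let $N$ and $D$ be the sets of nodes before and after $t$ in the first ordering.

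**Step 1: if $t\in\mathcal V_{\exp}$, then $|f_t'-f_t|\le B$ almost everywhere.** Given $X_N$, the variable $X_t$ is a mixture in both models. The mixing laws are the conditional laws of $f_t(X_N)+U_t$ and of $f_t'(X)+U_t'$. The first has compact support, so they agree by Lemma 1. Thus $f_t'(X)+U_t'\in[f_t(X_N)-B,f_t(X_N)]$ almost surely, which proves the claim.

**Step 2: the second predictor of $t$ involves no node of $D$, and no $f_j$ with $j\in D\cap\mathcal V_{\exp}$ involves $x_t$.** Go through $D$ from last to first. Let $j$ be the current node, and let $R$ consist of its predecessors other than $t$. The second predictor of $t$ is already known not to involve the nodes after $j$. By (F2) and (F3), $X_t$ has ceiling $f_t'$ or index $v_t'$ given $(X_R,X_j)$. By (F2), $X_j$ has ceiling $f_j$ or index $v_j$ given $(X_R,X_t)$.

Condition on a typical $x_R$. This fixes $x_N$, and it preserves (3) after enlarging $B$. There are four cases.

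- If $t,j\in\mathcal V_{\exp}$, then $f_t'$ is bounded in $x_j$ by Step 1. By Theorem 1(a), $f_t'$ is constant in $x_j$ and $f_j$ is constant in $x_t$.
- If $t\in\mathcal V_{\exp}$ and $j$ is ordinal, Theorem 1(b) and the monotonicity condition make $f_t'$ constant in $x_j$.
- If $t$ is ordinal and $j\in\mathcal V_{\exp}$, the same argument makes $f_j$ constant in $x_t$. By (F2) and Bayes' rule, $\Pr(X_t=1\mid x_R,x_j)$ stays away from $0$ and $1$ as $x_j\to\infty$. By (3), the $j$th entry of $v_t'$ is zero.
- If both are ordinal, there is nothing to prove.

**Step 3: no ordinal predictor in the first model involves $x_t$.** This holds by definition if $t$ is ordinal. Otherwise, suppose that $k$ is the last ordinal node for which $v_k$ has a nonzero $t$th entry. Fix typical values of all coordinates except $x_t$ and $x_k$. As $x_t\to\infty$, the conditional probability of one extreme category $y^*$ of node $k$ tends to one, uniformly in $U$.

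Consider the ratio of the joint density at $x_k=2$ to that at $x_k=y^*$. In the first model, the factors before $k$ are the same in both terms. The ratio of the factors of $k$ tends to zero uniformly in $U$. The predictors after $k$ do not involve $x_t$, so by (F1) their factors lie between fixed positive constants. Hence the ratio tends to zero. In the second model, $f_t'$ does not involve $x_k$, so by (F2) the ratio is bounded away from zero. This is a contradiction.

**Step 4: the predictors of $t$ agree.** By Step 2 and (F3), both models give a ceiling or an index for $X_t$ given $X_N$. If $t\in\mathcal V_{\exp}$, Lemma 1 gives $f_t=f_t'$ almost everywhere.

Let $t$ be ordinal, and put $Q(x)=\Pr(X_t=1\mid X_N=x)$. By (3), $v_t=0$ exactly when $Q$ is essentially bounded away from $0$ and $1$, and the same holds for $v_t'$. Suppose that both vectors are nonzero. For typical $x$ and $\tilde x$,
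$$v_t^{\mathsf T}(x-\tilde x)>2B\ \Longrightarrow\ Q(x)<Q(\tilde x)\ \Longrightarrow\ v_t'^{\mathsf T}(x-\tilde x)>-2B.$$
In the exponential-family coordinates, such differences come within a fixed distance of every vector. By scaling, no $\xi$ satisfies $v_t^{\mathsf T}\xi>0>v_t'^{\mathsf T}\xi$. Hence $v_t'$ is a positive multiple of $v_t$. If $F_t=F_t'$, then (3) gives $|(v_t-v_t')^{\mathsf T}x|\le2B$ for typical $x$, so $v_t=v_t'$.

**Step 5: removal of $t$.** In neither model does another predictor involve $x_t$. Integrating out $X_t$ leaves the exponential-family conditionals unchanged. It replaces each ordinal conditional by an average, which is a mixture of the same form. We obtain two relaxed models on $d-1$ nodes with a common law and with their original predictors. Induction proves parts 1 and 2.

**Step 6: the law of $U$.** Suppose that there are no ordinal nodes, and number the nodes in a common topological order. Assume that $(X_1,\dots,X_i,U_{i+1},\dots,U_d)$ has the same law in both models, as it does for $i=d$. Given the other entries of this vector, $X_i$ is a mixture over the conditional law of $f_i(X)+U_i$. Lemma 1 determines that law, so the assumption also holds for $i-1$. At $i=0$ it says that $\mu=\mu'$. ∎

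### A.6 Proof of Theorem 5

For the ordered logit, $p(y\mid z)=(1-e^{\gamma_{y-1}-\gamma_y})\,\sigma(\gamma_y-z)\,\sigma(z-\gamma_{y-1})$, with $\gamma_0=-\infty$ and $\gamma_s=\infty$. Hence, uniformly in $z$,
$$p(1\mid z)\asymp e^{-z_+},\qquad p(s\mid z)\asymp e^{-z_-},\qquad p(y\mid z)\asymp e^{-|z|}\quad(1<y<s).\tag{5}$$
Deleting the edges between ordinal nodes therefore changes (1) by a factor bounded above and away from zero. The same is true of selection.

It suffices to prove the following by induction on $d$: *for two models without selection and without edges between ordinal nodes, $p\asymp p'$ almost everywhere implies $W=W'$.* The hypothesis gives $\mathbb E\psi(X)\asymp\mathbb E'\psi(X)$ uniformly over all $\psi\ge0$. We use three facts, valid in either model.

**(H1)** At every node, $\Pr(X_i\in[2,3]\mid Z_i=z)\le Ce^{-\kappa|z|}$ for some $\kappa>0$. This follows from (5), since $s\ge4$, and from the three log-linear densities.

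**(H2)** If $k$ is ordinal and $\psi\ge0$ is a function of $U$ and the non-descendants of $k$, then
$$\mathbb E[\psi;X_k=2]\asymp\mathbb E[\psi;X_k=3]$$
uniformly in $\psi$. To see this, condition on the arguments of $\psi$ and apply (5). Here and below, a node is not counted among its own non-descendants.

**(H3)** If $i\in\mathcal V_{\exp}$ and $A$ is the set of its non-descendants, then for every $\varepsilon>0$,
$$\mathbb E\big[e^{\varepsilon X_i};\ X_A\in[2,3]^A\big]=\infty.$$
Indeed, on $\{\max_{j\ne i}|U_j|\le K\}$, the conditional probability of $\{X_A\in[2,3]^A\}$ given $U$ is bounded below. Given $U$ and such an $X_A$, Jensen's inequality bounds the conditional mean of $e^{\varepsilon X_i}$ below by $\exp(\varepsilon ce^{U_i})$. Now apply (G2).

Applying (H3) to the last exponential-family node in the support of a vector $\delta$ shows that
$$\mathbb Ee^{\varepsilon|\delta^{\mathsf T}X|}<\infty\text{ for some }\varepsilon>0\quad\Longrightarrow\quad\delta_i=0\text{ for all }i\in\mathcal V_{\exp}.\tag{6}$$

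**Step 1: a sink $t$ of the second model is a sink of the first.** Suppose that $t$ has a child $j$ in the first model.

Let $t\in\mathcal V_{\exp}$, and let $\mathcal A$ be the event that all other nodes lie in $[2,3]$. By (H3), $\mathbb E'[e^{\varepsilon X_t};\mathcal A]=\infty$ for every $\varepsilon>0$. In the first model, $|Z_j|\ge|w_{tj}|X_t-|U_j|-C$ whenever the other parents of $j$ lie in $[2,3]$. With $\varepsilon=\kappa|w_{tj}|$, (H1) and (G1) give
$$\mathbb E[e^{\varepsilon X_t};\mathcal A]\le C\,\mathbb Ee^{\kappa|U_j|}<\infty.$$
This contradicts $p\asymp p'$.

Now let $t$ be ordinal, so that $j\in\mathcal V_{\exp}$. Put $S_m=\phi_m(X_j)e^{-mw_j^{\mathsf T}X}$. By (2) and (G1),
$$\mathbb E[S_m;X_t=y]=c_m\,\mathbb E[e^{mU_j};X_t=y]\in(0,\infty).$$
By (H2), the values at $y=2$ and $y=3$ are comparable uniformly in $m$. On the other hand, $S_me^{mw_{tj}X_t}$ does not involve $X_t$, and $t$ is a sink of the second model. So (H2) also gives
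$$\mathbb E'[S_m;X_t=3]\asymp e^{-mw_{tj}}\,\mathbb E'[S_m;X_t=2].$$
Thus $e^{-mw_{tj}}\asymp1$ uniformly in $m$, which contradicts $w_{tj}\ne0$.

**Step 2: the weights into $t$ agree.** Put $\delta=w_t-w_t'$.

Let $t\in\mathcal V_{\exp}$, and now put $S_m=\phi_m(X_t)e^{-mw_t'^{\mathsf T}X}$. For every event $\mathcal A$ determined by the other nodes,
$$\mathbb E'[S_m;\mathcal A]=c_m'\,\mathbb E'[e^{mU_t'};\mathcal A],\qquad \mathbb E[S_m;\mathcal A]=c_m\,\mathbb E[e^{m(U_t+\delta^{\mathsf T}X)};\mathcal A].\tag{7}$$
The first quantity is finite, so $\mathbb Ee^{U_t+\delta^{\mathsf T}X}<\infty$. By Cauchy–Schwarz and (G1), $\mathbb Ee^{\delta^{\mathsf T}X/2}<\infty$. Exchanging the models gives the same bound for $-\delta$. By (6), $\delta$ is supported on ordinal nodes.

If $\delta\ne0$, let $k$ be the last node of its support in a topological order of the first model. Compare $\mathcal A=\{X_k=3\}$ with $\mathcal A=\{X_k=2\}$ in (7). By (H2), the ratio is $\asymp1$ in the second model and $\asymp e^{m\delta_k}$ in the first, uniformly in $m$. This is a contradiction, so $\delta=0$.

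Now let $t$ be ordinal, and put $R=w_t^{\mathsf T}X$ and $R'=w_t'^{\mathsf T}X$. By (5),
$$\mathbb E'[e^{R'_+};X_t=1]\le C\,\mathbb E'e^{|U_t'|}<\infty,\qquad \mathbb E[e^{R'_+};X_t=1]\ge c\,\mathbb Ee^{R'_+-R_+-|U_t|}.$$
Cauchy–Schwarz gives $\mathbb Ee^{(R'_+-R_+)/2}<\infty$. Exchanging the models controls the opposite sign, and using category $s$ gives the same two bounds for the negative parts. Since
$$|\delta^{\mathsf T}X|=|R_+-R'_+|+|R_--R'_-|,$$
another application of Cauchy–Schwarz gives $\mathbb Ee^{|\delta^{\mathsf T}X|/4}<\infty$. The vector $\delta$ has no ordinal entries, so (6) gives $\delta=0$.

**Step 3: removal of $t$.** Integrating out the common sink preserves $p\asymp p'$. Dropping its hidden coordinate preserves (G1) and (G2). Induction completes the proof. ∎

### A.7 Proof of Theorem 6

**(a)** Fix a common order and a node $j$ with predecessor set $A$. Given $X_A$, the variable $X_j$ is a mixture over the conditional law of its predictor. By Lemma 1, $(X_A,Z_j)$ and $(X_A,Z_j')$ have the same law. Under this law, write $U_j=Z_j-w_j^{\mathsf T}X$ and $U_j'=U_j-\delta^{\mathsf T}X$, where $\delta=w_j'-w_j$.

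Suppose that $\delta\ne0$, and let $i$ be the last node in its support. Condition on a typical value of the predecessors of $i$. Then $U_j'=U_j-\delta_iX_i+\text{const}$. The first model makes $X_i$ a mixture given $U_j$, and the second makes it a mixture given $U_j'$. Any assumed exponential moment of $U_j$ stays finite under this conditioning. This contradicts Theorem 2, so $W=W'$. Step 6 of Appendix A.5 now gives $\mu=\mu'$, since Lemma 1 needs no compactness for log-linear families.

In the remaining cases, it suffices to find a common topological order.

**(b)** Let $t$ be a sink of the second DAG. Suppose that it has a child in the first DAG, and let $j$ be its earliest child in a topological order. Let $A$ consist of the predecessors of $j$ other than $t$. This set contains no descendant of $t$. Condition on a typical value of $X_A$.

In the first model, $X_j=e^{Z_j}\Gamma$ with $\Gamma$ independent of $(U,X_A,X_t)$. Hence
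$$V:=\log X_j-w_{tj}X_t=U_j+\log\Gamma+\text{const},$$
and $X_t$ is a mixture given $V$. If $t$ is Poisson, then $\mathbb Ee^{\varepsilon|V|}<\infty$ for small $\varepsilon$. In the second model, $t$ is a sink, so $X_t$ is a mixture given $\log X_j=V+w_{tj}X_t$. This contradicts Theorem 2. Thus $t$ is a common sink. Remove it and repeat.

**(c)** We use a tail version of the root-finding argument of Park and Raskutti (2015). Let $\mathcal L$ be the class of real random variables satisfying (4) for every $c$. It is closed under linear combinations, because $\psi(a)=a\log(1+a)$ is increasing and $\psi(2a)\le4\psi(a)$.

Let $r$ be a root of the first DAG. By Lemma 1, $Z_r'$ has the law of $U_r$. Hence $w_r'^{\mathsf T}X=Z_r'-U_r'$ belongs to $\mathcal L$.

Suppose that $r$ has parents in the second DAG, and let $i$ be the last one in a topological order. There is an event of positive probability, determined by $U'$ and the predecessors of $i$, on which $Z_i'$ and all other terms of $w_r'^{\mathsf T}X$ are bounded. Given this event, each log-linear family satisfies $\Pr(X_i\ge n)\ge e^{-Cn\log n}$ for $n\ge2$. So $w_r'^{\mathsf T}X\notin\mathcal L$, a contradiction.

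Thus $r$ is a common root. Conditioning on a typical value of $X_r$ gives two confounded LPMs on the remaining nodes. They have a common law, their remaining weights are unchanged, and their hidden terms are still in $\mathcal L$. Induction gives a common order. ∎

### A.8 Proofs of Propositions 1 and 2

**Proposition 1.** With the weak topology on $\mu$, each $\Theta_B$ is compact. The density (1) is pointwise continuous in the parameters, so Scheffé's lemma makes the law continuous in total variation. The uniform distance between the empirical and true distribution functions exceeds $t$ with probability at most $Ce^{-cnt^2}$, where $c,C$ depend only on $d$ (Kiefer, 1961). Almost surely, the true law therefore fits for all large $n$.

Let $B_0$ be the smallest integer such that some $\theta_0\in\Theta_{B_0}$ generates the true law. By compactness, the laws from every smaller class stay at positive distance from it. Hence the estimator eventually uses $B_0$.

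Every limit point of the selected models generates the true law, so Theorem 4 gives $\hat W_n^\circ\to W^\circ$. The support of $\hat W_n^\circ$ therefore eventually contains that of $W^\circ$. It cannot be larger, because $\theta_0$ fits and, by Theorem 4, has the matrix $W^\circ$. ∎

**Proposition 2.** Let $U\sim N(0,2wI)$, $X=U_1+\epsilon_1$ and $Y=wX+U_2+\epsilon_2$, with independent standard normal noises. Then $(X,Y)$ has covariance $I+\Sigma$, where
$$\Sigma=\begin{pmatrix}2w&w(1+2w)\\ w(1+2w)&2w+w^2(1+2w)\end{pmatrix}.$$
This matrix is diagonally dominant, hence positive semidefinite, and its diagonal entries are at most $3w$. The empty graph with $U'\sim N(0,\Sigma)$ thus generates the same law.

Clipping the hidden coordinates to $[-1,1]$ changes each observed law by at most $4e^{-1/(6w)}$ in total variation. Every test between the clipped models therefore has total error probability at least $1-8ne^{-1/(6w)}$. ∎
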